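# Reinforcement Learning for Non-Stationary Markov Decision Processes without Variation Budgets: The Blessing of Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted reinforcement learning (RL) along a single trajectory of a Markov decision process (MDP) whose rewards and transitions may change by a constant amount at every step. Regret is measured against the optimal policy that knows all the changes in advance. We show that the usual variation budget can be replaced by entropy. For an arbitrary class $\mathcal F$ of time-varying MDPs containing the truth, our Dispute Sampling algorithm has dynamic regret $O(D\sqrt{\Gamma T\log|\mathcal F|\log T})$. Here $D$ bounds the span of the optimal values and $\Gamma$ is a coverability coefficient, at most $SA$ in the tabular case. The guarantee tolerates misspecification in total variation, and a tabular lower bound matches it in every parameter up to logarithms. A second algorithm adapts to an unknown amount of switching or drift among the members of $\mathcal F$. Optimistic exploration can have linear regret in this setting. We explore instead on the time intervals where candidate models disagree about how much reward is available.

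## 1. Introduction

A decision-maker (DM) controls a system for $T$ steps. At each step she sees the state, picks an action, and observes a reward and a new state. We are interested in problems with four features.

- **No resets:** There is one trajectory, and each action influences what can be earned later.
- **Fast change:** Rewards and transitions depend on time, and their total variation may be linear in $T$.
- **Unknown pattern:** The DM knows only a class of ways in which the system might evolve, and the class may be inexact.
- **Bandit feedback:** She sees only the outcome of the action she takes.

Cheung, Simchi-Levi and Zhu (2020) treated tabular MDPs with total variation at most $B$ and obtained dynamic regret of order $B^{1/4}T^{3/4}$. Wei and Luo (2021) reached the optimal order $B^{1/3}T^{2/3}$ without knowing $B$. Both bounds are linear when $B=\Theta(T)$. Yet the applications behind this line of work, such as advertising, ride-sharing and inventory control, have daily and weekly cycles, and one cycle of fixed amplitude already gives $B=\Theta(T)$.

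Some restriction is necessary, since unpredictable changes cannot be tracked. We show that it is enough to restrict the number of distinguishable ways in which the system can evolve. The speed of change then plays no role.

| | Changes allowed | States | Order of regret |
|---|---|---|---|
| Cheung et al. (2020) | variation $B$ | tabular | $B^{1/4}T^{3/4}$ |
| Wei and Luo (2021) | variation $B$, or $L$ stationary pieces | tabular | $\sqrt{LT}\wedge(B^{1/3}T^{2/3}+\sqrt T)$ |
| **Theorem 1** | any class of entropy $K$ | coverable | $\sqrt{KT}$ |
| **Corollary 2** | drift $B$, or $L$ pieces, within any class | coverable | $K\big(\sqrt{LT}\wedge(B^{1/3}T^{2/3}+\sqrt T)\big)$ |

*Table 1: Guarantees for non-stationary RL without resets.*

### 1.1 Summary of Main Contributions

- We prove a $\tilde O(D\sqrt{\Gamma KT})$ dynamic regret bound for every class of entropy $K$ (Theorem 1). It needs no variation budget and has no direct dependence on the number of states. To our knowledge, no $\sqrt T$ bound logarithmic in the size of the class was known without resets, even for tabular MDPs.
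- We adapt to unknown switching and drift within the class (Theorem 2). With stationary models as the class, this recovers the exponents of Wei and Luo. It extends them to seasonal systems with unknown frequencies and to large state spaces.
- We prove a lower bound of order $D\sqrt{SAKT/\log(SAD)}$ (Theorem 3), which determines the minimax rate up to logarithms.

These results are statistical. Our algorithms enumerate the class, and they take upper bounds on $D$ and $\Gamma$ as inputs.

## 2. Problem Formulation

### 2.1 Notations

An interval is a set of consecutive integers, with $[T]=\{1,\dots,T\}$ and $[i,j)=\{i,\dots,j-1\}$. We write $a\wedge b=\min\{a,b\}$ and assume $T\ge3$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log T$.

### 2.2 Learning Protocol

**Model Primitives:** The state and action sets are finite, with sizes $S$ and $A$, and $x=(s,a)$ denotes a state-action pair. Let $\mathcal O$ be the set of pairs $(r,p)$ with $r\in[0,1]$ and $p$ a distribution on states. It has diameter 1 in the norm
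$$\|(r,p)\|=\max\{|r|,\tfrac12\|p\|_1\}.$$
A *model* $g$ specifies $m^g_t(x)=(r^g_t(x),p^g_t(x))\in\mathcal O$ for every $t\in[T]$ and every $x$. Symbols without a superscript refer to the true model.

**Interaction:** At time $t$ the DM plays $x_t=(s_t,a_t)$. Given the past, the reward $R_t\in[0,1]$ has mean $r_t(x_t)$, and $s_{t+1}$ has law $p_t(x_t)$. We write $R(I)=\sum_{t\in I}R_t$. The errors of a model are
$$d^g_t(x)=\|m^g_t(x)-m_t(x)\|,\qquad d^g_t=d^g_t(x_t),\qquad \epsilon_t(g)=\max_x d^g_t(x).$$

**Dynamic Regret:** Let $V^g_t(s)$ be the optimal expected reward in model $g$ over steps $t,\dots,T$ from state $s$, with $V^g_t=0$ for $t>T$. We define
$$\text{Dyn-Reg}_T=V_1(s_1)-\mathbb E\,R([T]).$$
The benchmark is the exact optimum of the time-varying problem. The sum of optimal gains used by Cheung et al. is covered in Corollary 2.

**Definition 1 (Recoverability).** A model $g$ is *$D$-recoverable* if $\max_sV^g_t(s)-\min_sV^g_t(s)\le D$ for all $t$.

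**Definition 2 (Coverability, after Xie et al., 2023).** For $\tau\le t$, let $\kappa_{\tau,s}(t,x)$ be the largest probability, over all policies, that $x_t=x$ in the true model given $s_\tau=s$. The true model is *$\Gamma$-coverable* if $\sum_x\kappa_{\tau,s}(t,x)\le\Gamma$ for all $\tau\le t$ and all $s$.

**Assumption 1.** The DM knows $D\ge1$, $\Gamma\geq 1$, and a finite class $\mathcal F$ of $D$-recoverable models. The true model is $\Gamma$-coverable. It need not belong to $\mathcal F$.

**Remark 1.** Without recoverability, one wrong first action can cost $T-1$ even when $|\mathcal F|=2$. The following sufficient conditions are checked in Appendix A.

- A stationary MDP of diameter $D_{\max}$ is $2D_{\max}$-recoverable.
- A model is $(k/\alpha)$-recoverable if, from any state and time, any target state can be occupied $k$ steps later with probability at least $\alpha$.
- One can always take $\Gamma=SA$. One can take $\Gamma=kA$ if every $p_t$ has rank at most $k$. The same holds if the state consists of a controlled part with $k$ values and an arbitrary exogenous Markov part.

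The *gap* of a pair in model $g$, and the *claim* of $g$ on an interval, are
$$\Delta^g_t(s,a)=V^g_t(s)-r^g_t(s,a)-p^g_t(s,a)\cdot V^g_{t+1},\qquad \phi^g([i,j))=\min_sV^g_i(s)-\min_sV^g_j(s).$$
Claims are additive over intervals. For $g\in\mathcal F$, gaps and one-step claims lie in $[0,2D]$. We abbreviate $\Delta^g_t=\Delta^g_t(x_t)$. To *follow* $g$ is to play actions of zero gap in $g$. The next proposition says that a claim is the reward which the model believes to be available.

**Proposition 1.** For every $g\in\mathcal F$ and every policy, there are martingale differences $\xi^g_t$ with $|\xi^g_t|\le2D$ such that, on every interval $I\subseteq[T]$,
$$\Big|R(I)+\sum_{t\in I}(\Delta^g_t-\xi^g_t)-\phi^g(I)\Big|\le D+2D\sum_{t\in I}d^g_t.\tag{1}$$

The proof is in Appendix A.

## 3. Related Works

### 3.1 RL in Stationary MDPs

Regret without resets was analyzed by Jaksch et al. (2010) in terms of the diameter and by Bartlett and Tewari (2009) in terms of the bias span. Zamir et al. (2026) give recent minimax bounds. He et al. (2024) allow general function classes with a bounded eluder-type coefficient. Adding time to the state makes our problem stationary, but such coefficients can then be of order $T$.

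### 3.2 RL in Non-Stationary MDPs

Variation budgets are also used by Ortner et al. (2019), and in episodic problems by Mao et al. (2021) and Feng et al. (2023). Gerogiannis et al. (2026) treat piecewise-stationary episodic MDPs. Aniket and Chattopadhyay (2024) treat exactly periodic MDPs, at a cost polynomial in the period. With unrestricted transitions, the guarantee of Wang et al. (2026) against a fixed policy is exponential in the episode length.

For general classes of environments, Lattimore et al. (2013) explore where models disagree about value, with sample complexity nearly linear in $|\mathcal F|$. Leike et al. (2016) obtain sublinear regret under a recoverability condition, without a rate.

### 3.3 Bandits and Episodic Problems with Contexts

With one state, time acts as a context, and regret of order $\sqrt{AT\log|\mathcal F|}$ follows from Foster and Rakhlin (2020). Min and Russo (2023) give Bayesian entropy bounds for non-stationary bandits. Foster et al. (2021) and Levy et al. (2023) handle episodic MDPs with contexts.

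We borrow four ideas. Weights that favor optimistic models come from Feel-Good Thompson Sampling (Zhang, 2022). Lemma 2 is a decoupling inequality in the tradition of that paper and of Russo and Van Roy (2016). Our forecaster is a form of defensive forecasting (Vovk et al., 2005). Section 5 uses the random schedule of Auer et al. (2019) and Wei and Luo (2021), with a last-survivor argument like that of Suk and Kpotufe (2022).

## 4. Dispute Sampling

### 4.1 Design Challenge: Failure of Fixed Blocks

A natural approach cuts time into blocks of length $H$ and runs an episodic algorithm. Truncation costs $DT/H$. Block returns have range $H$, so worst-case episodic guarantees are at least of order $H\sqrt{T/H}$. The resulting bound is $T^{2/3}$ at best.

The following heuristic locates the loss. Suppose that models of total weight $p$ claim a much higher reward rate than the others. Ignoring them costs about $pH$ per block on average. A sampled model belongs to this group with probability $p$, so a block removes only weight $p^2$ in expectation. Following the sample for the whole block adds nothing, because a few steps may already refute it. Such a group should be tested often and briefly. A group with only a slight advantage needs long tests, since each change of policy may cost $D$.

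### 4.2 Design Overview

Dispute Sampling (DS) keeps a distribution $\mu$ on $\mathcal F$, starting from a prior $\mu_0$ with full support. It runs in episodes of at most $H$ steps, where $H\in[T]$. An episode looks ahead until the claims of the models differ by order $D$ on average. It then selects two models and an interval on which their claims differ by about $20D$, and on that interval it follows the higher claim.

The two claims cannot both be right, so with constant probability one of the two models makes an error along the trajectory. The length of the test is set by the disagreement itself.

### 4.3 Policy Construction

#### 4.3.1 One-Step Forecasts

The forecaster has its own weights $\nu$, initially $\mu_0$. Once $x_t$ is chosen, it computes
$$\hat m_t\in\arg\min_{m\in\mathcal O}\sum_g\nu(g)\|m^g_t(x_t)-m\|^2,\qquad\delta^g_t=\|m^g_t(x_t)-\hat m_t\|.$$
By the subgradient condition for this convex program, there are linear functionals $\psi_g$ of dual norm at most 1 such that
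$$\psi_g(m^g_t(x_t)-\hat m_t)=\delta^g_t,\qquad\sum_g\nu(g)\,\delta^g_t\,\psi_g(o-\hat m_t)\le0\quad\text{for all }o\in\mathcal O.\tag{2}$$
Let $o_t\in\mathcal O$ consist of $R_t$ and the point mass at $s_{t+1}$. The forecaster multiplies $\nu(g)$ by $1+\frac12\delta^g_t\psi_g(o_t-\hat m_t)$. We denote its error by $\hat d_t=\|\hat m_t-m_t(x_t)\|$.

#### 4.3.2 Disputes

For an episode starting at time $\tau$, define
$$\operatorname{dist}_\ell(g,g')=\max_{I\subseteq[\tau,\tau+\ell)}|\phi^g(I)-\phi^{g'}(I)|,$$
$$Y_\ell(g)=\sum_{g'}\mu(g')\operatorname{dist}_\ell(g,g'),\qquad\bar Y_\ell=\sum_g\mu(g)Y_\ell(g),$$
where the maximum is over intervals. If $\bar Y_H<124D$, the episode is *quiet* and we set $\ell=H$. Otherwise it is *contested*, and $\ell$ is the least integer with $\bar Y_\ell\ge124D$.

One more step raises a distance by at most $2D$, so $\bar Y_\ell\le126D$ in both cases. Let $\mu^\circ$ be $\mu$ conditioned on $\{Y_\ell\le252D\}$. Markov's inequality gives $\mu^\circ\le2\mu$.

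For a pair $(g,g')$, scan $[\tau,\tau+\ell)$ from the left. Close the current interval $I$ as soon as $|\phi^g(I)-\phi^{g'}(I)|\ge20D$, and start a new one. The closed intervals are the *disputes* of the pair. Let $n(g,g')$ be their number, and put
$$\bar n=\sum_{g,g'}\mu^\circ(g)\mu(g')\,n(g,g').$$

The claims differ by at most $22D$ on a dispute. They differ by less than $20D$ on any initial segment of an interval that has not yet been closed. Hence $\operatorname{dist}_\ell\le22Dn+40D$. In a contested episode, the triangle inequality gives $Y_\ell(g)\ge\bar Y_\ell/2\ge62D$ for every $g$. Therefore
$$\bar n\ge1\quad\text{in every contested episode.}\tag{3}$$

#### 4.3.3 The Algorithm

Set $c_0=4\cdot10^5$, $\Lambda=\Gamma H\log(48H)$ and $\eta=1/(8c_0D\Lambda)$.

> **Algorithm 1 (DS).** Repeat the following, with $\tau$ the current time.
>
> 1. Draw a leader $G_0\sim\mu^\circ$.
> 2. If the episode is quiet, set $I_0=[\tau,\tau+H)$. Otherwise, independently draw $(G,G',I)$, giving probability $\mu^\circ(g)\mu(g')/\bar n$ to each pair $(g,g')$ together with each of its disputes. Set $I_0=[\tau,\min I)$.
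> 3. Follow $G_0$ on $I_0$. If the episode is contested, then follow on $I$ whichever of $G,G'$ claims more on $I$.
> 4. During step 3, *abort* the episode as soon as the followed model has accumulated $\sum_t\delta_t\ge1$ on the current interval ($I_0$ or $I$).
> 5. With sums over the steps of the episode, set $y_g=\sum_t\Delta^g_t$ and $z_g=1\wedge\sum_t(\delta^g_t)^2$. Replace $\mu(g)$ by $\mu(g)e^{\eta y_g-z_g}$ and normalize.

A model thus gains weight when it regards the DM's actions as poor, and loses weight when it departs from the forecasts.

### 4.4 Performance Analysis: The Blessing of Disagreement

For use in Section 5, we let DS act and learn only on a deterministic set $W\subseteq[T]$ consisting of $Z$ intervals. An episode is cut off when its interval of $W$ ends. We say that it *expires* if it is cut off or lasts $H$ steps. For $f\in\mathcal F$, define
$$K_f=\log\frac1{\mu_0(f)}+\sum_{t\in W}\epsilon_t(f)^2.$$

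**Lemma 1.** For every $f\in\mathcal F$, we have $\mathbb E\sum_{t\in W}(\delta^f_t)^2\le8K_f$ and $\mathbb E\sum_{t\in W}\hat d_t^{\,2}\le18K_f$.

The proof is in Appendix B. The next two statements concern one episode. Expectations are conditional on its past, and sums over time include only the steps actually played in it. Define
$$Q=\sum_g\mu(g)\,\mathbb E\Big[1\wedge\sum_t(d^g_t)^2\Big].$$
This quantity measures the errors of a model drawn independently of the trajectory. It also controls the errors of the models that generate the trajectory.

**Lemma 2.** Let a model $F$ and an interval $J$ be determined by the draws in steps 1 and 2. Suppose that $\Pr(F=g,\ t\in J)\le2\mu(g)$ for all $g$ and $t$. Then
$$\mathbb E\Big[1\wedge\sum_{t\in J}d^F_t\Big]\le\frac1{48}+\sqrt{2\Lambda Q}.$$

The proof is in Appendix C. The hypothesis is imposed separately at each time. A model of small weight may therefore be tested with high probability, provided that its test is short and randomly placed.

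**Proposition 2.** In every episode,
$$\mathbb E\sum_g\mu(g)y_g\le c_0D\Big(\Pr(\text{the episode expires})+\mathbb E\sum_t\hat d_t+\Lambda Q\Big).$$

The proof is in Appendix D. We can now state the main result.

**Theorem 1.** Under Assumption 1, for every $f\in\mathcal F$, DS satisfies
$$\mathbb E\sum_{t\in W}\Delta^f_t=O\Big(D\Big[\frac{|W|}H+Z+\Gamma H\log(48H)\,K_f\Big]\Big).\tag{4}$$
When $W=[T]$, the same bound holds for $\text{Dyn-Reg}_T$. In particular, if $K\ge\max\{1,\min_fK_f\}$ and $H=\lceil\sqrt{T/(\Gamma K\log T)}\,\rceil$, then
$$\text{Dyn-Reg}_T=O\big(D\sqrt{\Gamma KT\log T}\big).$$

*Proof Sketch.* In each episode, the log-weight of $f$ grows by $\eta y_f-z_f$, less the logarithm of the normalizing constant. The average of $y_g$ raises that constant and the average of $z_g$ lowers it. Proposition 2 shows that the second effect pays for the first, apart from expired episodes and forecast errors. Since the weight of $f$ never exceeds 1, its total gap is bounded. The complete proof is in Appendix E. ∎

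**Corollary 1.** Let the truth lie in a possibly infinite set $\mathcal M$ of $D$-recoverable models. Let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net contained in $\mathcal M$, for the metric
$$\Big(\frac1T\sum_t\max_x\|m^g_t(x)-m^{g'}_t(x)\|^2\Big)^{1/2}.$$
For every $\varepsilon>0$, DS with the uniform prior on such a net and a suitable $H$ attains
$$\text{Dyn-Reg}_T=O\Big(D\sqrt{\Gamma\log T}\,\Big[\varepsilon T+\sqrt{T(1+\log\mathcal N(\varepsilon))}\Big]\Big).$$

This is Theorem 1 with $K=1+\log\mathcal N(\varepsilon)+\varepsilon^2T$.

**Remark 2.** Fix $D$ and $\Gamma$. If $\log\mathcal N(\varepsilon)=o(T)$ for every $\varepsilon>0$, then sublinear regret is attainable: in (4), let $T\to\infty$, then $\varepsilon\to0$, then $H\to\infty$. By Theorem 3, entropy linear in $T$ can force linear regret.

**Remark 3.** The bound (4) is linear in $K_f$. If the environment is drawn from $\mu_0$, for instance by a hidden regime process, then the average regret obeys Theorem 1 with $K$ equal to one plus the Shannon entropy of $\mu_0$.

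## 5. Multi-Scale Dispute Sampling: Towards Parameter-Free

The tuning of DS requires a bound on the distance from the truth to $\mathcal F$. We now remove this requirement and also allow the best model to change over time. Set
$$K=\lceil4\log(T|\mathcal F|)\rceil,\qquad\lambda=1+\log_2T,\qquad\theta=c_1D\sqrt{\Gamma K}\,\lambda^{3/2},$$
where $c_1$ is a sufficiently large absolute constant.

Say that $f\in\mathcal F$ *explains* an interval $I$ if $\sum_{t\in I}\epsilon_t(f)^2\le K$. Let $N$ be the least number of intervals in a partition of $[T]$ such that each is explained by some member of $\mathcal F$. The DM does not know $N$.

> **Algorithm 2 (Multi-Scale DS).** A *phase* runs *stages* $n=1,2,4,\dots$ in order. Stage $n$ consists of $K$ blocks of $n$ steps. Its *dyadic intervals* are the blocks and all intervals obtained from them by repeated halving.
>
> 1. At the start of each dyadic interval $I$, with probability $\sqrt{|I|/n}$, launch a fresh copy of DS that lives on $I$. It uses the uniform prior and $H=\lceil\sqrt{|I|/(\Gamma K\lambda)}\,\rceil$.
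> 2. At each step, only the live copy with the shortest interval acts and learns.
> 3. Each stage starts with the list $\mathcal F$. After each step, delete $g$ from the list if either
>    - (i) $R(I)>\phi^g(I)+\theta\sqrt{|I|}$ for a dyadic interval $I$ just completed, or
>    - (ii) $R(P)<\phi^g(P)-\theta\lambda K\sqrt n$, where $P$ is the elapsed part of the stage.
> 4. When the list is empty, begin a new phase.

A fall in reward is not evidence of a change here, since the models may predict it. The tests therefore compare rewards with claims.

**Theorem 2.** Under Assumption 1, Algorithm 2 satisfies
$$\text{Dyn-Reg}_T=O\big(DK\sqrt{\Gamma NT}\,\log^{5/2}T\big).$$

The proof is in Appendix F.

**Corollary 2.** Let $\mathcal M$ be a set of $D$-recoverable models, and write $\|g-g'\|_\infty=\max_{t,x}\|m^g_t(x)-m^{g'}_t(x)\|$. Let $\mathcal F\subseteq\mathcal M$ be a $T^{-1/2}$-net for this distance. Suppose that $m_t=m^{g_t}_t$ for an unknown sequence $g_1,\dots,g_T\in\mathcal M$ with $L$ constant pieces and path length $B=\sum_t\|g_{t+1}-g_t\|_\infty$. Without knowing $L$ or $B$, Algorithm 2 attains
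$$\text{Dyn-Reg}_T=\tilde O\Big(DK\sqrt\Gamma\,\min\big\{\sqrt{LT},\ B^{1/3}T^{2/3}+\sqrt T\big\}\Big).$$
If $\mathcal M$ consists of stationary MDPs of diameter at most $D/2$, the bound also holds against $\sum_t\rho^*_t$, where $\rho^*_t$ is the optimal gain of the MDP at time $t$.

The proof is in Appendix G. The exponents of $L$, $B$ and $T$ are optimal already for bandits (Auer et al., 2002; Besbes et al., 2014). We give three instances.

- **Tabular drift.** With all stationary MDPs of bounded diameter as $\mathcal M$, this is the setting of Cheung et al. with bounded rewards. Our dependence on $S$ and $A$ is worse than that of algorithms designed for this case.
- **Seasonality with drift.** Let the rewards and transition probabilities be sums of $k$ sinusoids with bounded coefficients and unknown real frequencies. For the recoverable models of this form, $K=O(kS^2A\log(kST))$. If the coefficients drift, $B$ counts only that drift. The seasonal oscillation itself, whose variation is linear in $T$, is not charged.
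- **Large state spaces.** For a finite class of models, and a truth whose kernels have rank at most $k$ with unknown features, the bound holds with $\Gamma=kA$ and does not depend on $S$.

## 6. The Perils of Fast Change

We first show that Theorem 1 is optimal up to logarithms. In particular, its dependence on $D$ must be linear, whereas $\sqrt D$ suffices in stationary tabular MDPs. The construction uses the waiting device of Domingues et al. (2021).

**Theorem 3.** Let $S\ge3$, $A\ge2$, $D\ge\log_2S$ and $T\ge3D$ be integers, and let $K\ge\log(SAD)$. There is a class of $D$-recoverable models with $\log|\mathcal F|\le K$ such that every policy has, on some member of $\mathcal F$,
$$\text{Dyn-Reg}_T=\Omega\Big(\min\Big\{T,\ D\sqrt{SAKT/\log(SAD)}\Big\}\Big).$$

*Proof.* The states are $0,\dots,S-3$, *win* and *lose*. The actions are $0,\dots,A-1$. Time is divided into $n=\lfloor T/(3D)\rfloor$ rounds of $3D$ steps, and leftover steps pay nothing. The initial state is 0, and the last step of each round sends every state to 0. Otherwise *win* and *lose* are absorbing.

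- In the first $D$ steps of a round, action $a$ moves state $s$ to $2s+a\bmod(S-2)$. The DM can thus reach any numbered state.
- In the next $D$ steps, action 0 waits. Any other action leads to *win* with probability $1/2$ and to *lose* otherwise. For one special triple of state, action and step, the probability of *win* is $1/2+\varepsilon$.
- In the last $D$ steps, the state does not move until the round ends, and *win* pays 1 per step. There are no other rewards.

A round pays between 0 and $D$, and all rounds start in the same state. Every such model is therefore $D$-recoverable. A round amounts to one pull of a Bernoulli bandit with $M=(S-2)(A-1)D\ge\max\{2,SAD/6\}$ arms and rewards scaled by $D$. Declining to pull gives neither reward nor information.

Split the rounds into $L=\min\{n,\lfloor K/\log M\rfloor\}$ batches of $n'=\lfloor n/L\rfloor$ rounds, and let leftover rounds pay nothing. Choose the special triple uniformly and independently in each batch. This gives $M^L\le e^K$ models.

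We use the following fact (Auer et al., 2002, Theorem 5.1 and its proof). For a suitable $\varepsilon$ depending on $M$ and $n'$, every strategy has expected regret at least $\frac1{20}\min\{\sqrt{Mn'},n'\}$ against a uniformly chosen special arm. Summing over batches gives regret $\Omega(D\min\{\sqrt{MnL},n\})$, which is the stated bound. ∎

Next we show that enlarging a confidence set within $\mathcal F$ does not rescue optimism. The example adapts a known obstruction in contextual bandits (see Foster and Rakhlin, 2020).

**Proposition 3.** There is a class with $S=1$, $A=2$ and $|\mathcal F|=T+1$ for which the following holds. Suppose an algorithm keeps a subset of $\mathcal F$ containing every model consistent with the data, and at each step follows a member with the largest remaining value. Then its regret is $T/2$ on some member of $\mathcal F$.

*Proof.* Rewards are deterministic, and action 1 always pays $1/2$. In the true model, action 2 pays 0. Model $g_i$ differs from the truth only at time $i$, when action 2 pays $1/2+1/(2i)$. At time $t$, model $g_t$ is consistent with the data and has strictly the largest remaining value. The algorithm therefore always plays action 2. ∎

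On this class, DS has regret $O(\sqrt T\log T)$.

## 7. Conclusion

Under recoverability and coverability, a time-varying MDP can be learned along one trajectory at a rate set by the entropy of its possible evolutions, however fast it changes. In the tabular case, the minimax rate over classes of entropy $K$ is $D\sqrt{SAKT}$ up to logarithms. Three questions remain: whether the extra factor $\sqrt K$ in Theorem 2 is necessary, how well one can adapt to an unknown $D$, and for which large classes the algorithms can be implemented efficiently.

## A. Supplementary Details about MDPs

### A.1 Proof of Proposition 1

Set
$$\xi^g_t=R_t+V^g_{t+1}(s_{t+1})-r_t(x_t)-p_t(x_t)\cdot V^g_{t+1}.$$
This is a martingale difference, bounded in absolute value by $1+D\le2D$. By the definition of the gap,
$$R_t+\Delta^g_t-\xi^g_t=V^g_t(s_t)-V^g_{t+1}(s_{t+1})+(r_t-r^g_t)(x_t)+(p_t-p^g_t)(x_t)\cdot V^g_{t+1}.$$
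The last two terms total at most $(1+D)d^g_t$ in absolute value. Over $I=[i,j)$, the first two telescope to $V^g_i(s_i)-V^g_j(s_j)$, which is within $D$ of $\phi^g(I)$. ∎

### A.2 The Conditions in Remark 1

A stationary MDP of diameter $D_{\max}$ has an optimal gain $\rho$ and a bias $\gamma$ that solve the optimality equation, with $\min\gamma=0$ and $\max\gamma\le D_{\max}$ (Bartlett and Tewari, 2009). Backward induction gives
$$\gamma(s)-D_{\max}\le V_t(s)-(T+1-t)\rho\le\gamma(s).$$
The model is therefore $2D_{\max}$-recoverable, and its claims satisfy
$$\big|\phi(I)-|I|\rho\big|\le D_{\max}\qquad\text{for all intervals }I\subseteq[T].\tag{5}$$

For the second condition, let $\sigma_t$ be the span of $V_t$. Aiming for a maximizer of $V_{t+k}$ gives $\sigma_t\le k+(1-\alpha)\sigma_{t+k}$. Also $\sigma_t\le k$ in the last $k$ steps. Hence $\sigma_t\le k/\alpha$.

The bound $\Gamma\le SA$ holds because $\kappa\le1$. If $p_{t-1}$ has rank at most $k$, choose a basis of maximal volume among its rows. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is thus dominated by their sum, which has mass at most $k$, and so $\Gamma=kA$ is valid. In the exogenous case, $\kappa_{\tau,s}(t,x)$ is at most the probability of the exogenous part of $x$, which does not depend on the policy. Summing over $x$ gives $kA$.

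## B. Proof of Lemma 1

By (2), the total weight $\sum_g\nu(g)$ never increases, so $\nu(f)\le1$ throughout. Given the past and $x_t$, the outcome $o_t$ has mean $m_t(x_t)$, and
$$\psi_f(m_t(x_t)-\hat m_t)\ge\delta^f_t-\epsilon_t(f).$$
Also $|\psi_f(o_t-\hat m_t)|\le1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the conditional expected increase of $\log\nu(f)$ is at least
$$\tfrac12\delta^f_t\big(\delta^f_t-\epsilon_t(f)\big)-\tfrac14(\delta^f_t)^2\ \ge\ \tfrac18(\delta^f_t)^2-\tfrac12\epsilon_t(f)^2.$$
The total increase is at most $\log(1/\mu_0(f))$, which proves the first bound. The second follows from $\hat d_t^{\,2}\le2(\delta^f_t)^2+2\epsilon_t(f)^2$. ∎

## C. Proof of Lemma 2

*Mark* a step $t\in J$ if it is played in the episode and the sum of $d^F$ over the earlier steps of $J$ is less than 1. Then
$$1\wedge\sum_{t\in J}d^F_t\ \le\ \sum_{t\text{ marked}}d^F_t\ \le\ 2.$$
For $u\in(0,1)$ and $t\in[\tau,\tau+H)\cap[T]$, define
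$$w_u(t,x)=\Pr\big(t\text{ is marked},\ x_t=x,\ d^F_t(x)>u\big),\qquad b_u(t,x)=\mu\{g:d^g_t(x)>u\}.$$
Let $M_u=\sum_{t,x}w_u(t,x)$, so that $M_u\le H$. Write $\kappa=\kappa_{\tau,s_\tau}$.

Given the initial draws, the DM executes a policy. The probability that step $t$ is played with $x_t=x$ is then at most $\kappa(t,x)$. Hence
$$w_u(t,x)\le\kappa(t,x)\Pr\big(t\in J,\ d^F_t(x)>u\big)\le2\kappa(t,x)\,b_u(t,x).\tag{6}$$

For every fixed $g$, on every trajectory,
$$\sum_{t\text{ marked}}(d^g_t\wedge d^F_t)^2\le2\wedge\sum_t(d^g_t)^2\le2\Big(1\wedge\sum_t(d^g_t)^2\Big).$$
Take expectations, average over $g\sim\mu$, and use
$$(a\wedge b)^2=\int_0^12u\,\mathbf 1[a>u]\,\mathbf 1[b>u]\,du\qquad(a,b\in[0,1]).$$
Omitting the terms with $\kappa=0$, which vanish, we obtain
$$2Q\ \ge\ \int_0^12u\sum_{t,x}w_ub_u\,du\ \ge\ \int_0^1u\sum_{t,x}\frac{w_u^2}{\kappa}\,du\ \ge\ \frac1{\Gamma H}\int_0^1uM_u^2\,du.$$
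The second inequality is (6). The third is Cauchy–Schwarz, together with $\sum_{t,x}\kappa(t,x)\le\Gamma H$.

Finally, put $u_0=1/(48H)$. Another use of Cauchy–Schwarz gives
$$\mathbb E\sum_{t\text{ marked}}d^F_t=\int_0^1M_u\,du\le Hu_0+\Big(\log\frac1{u_0}\int_0^1uM_u^2\,du\Big)^{1/2}\le\frac1{48}+\sqrt{2\Lambda Q}.\qquad∎$$

## D. Proof of Proposition 2

Write $\hat e=\mathbb E\sum_t\hat d_t$ and $q=\Pr(\text{the episode expires})$. In a contested episode, let $G^+$ be the member of $\{G,G'\}$ that claims more on $I$, and let $G^-$ be the other.

### D.1 The Cost of an Episode

Let $F$ be a followed model, and let $J$ be the possibly empty interval on which it is actually followed. The endpoints of $J$ are bounded stopping times, and $\Delta^F_t=0$ on $J$. Apply (1) to a fixed $g$ and to $F$, and subtract:
$$\mathbb E\sum_{t\in J}\Delta^g_t\le\mathbb E\big[\phi^g(J)-\phi^F(J)\big]+2D+2D\,\mathbb E\sum_{t\in J}(d^g_t+d^F_t).$$
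We average over $g\sim\mu$ and bound the terms on the right.

- For $F=G_0$, the average difference of claims is at most $Y_\ell(G_0)\le252D$.
- For $F=G^+$, the interval $J$ is an initial segment of $I$, so $\phi^G(J)-\phi^{G^+}(J)\le20D$. The average difference of claims is at most $Y_\ell(G)+20D\le272D$.
- The abort rule gives $\sum_{t\in J}d^F_t\le2+\sum_{t\in J}\hat d_t$.
- Over the whole episode, $\sum_td^g_t\le1+H\big(1\wedge\sum_t(d^g_t)^2\big)$. This follows from Cauchy–Schwarz if the sum of squares is below 1, and from $d^g_t\le1$ otherwise.

Adding the contributions of the at most two followed models yields
$$\mathbb E\sum_g\mu(g)y_g\le538D+2D\hat e+2DHQ.\tag{7}$$

### D.2 Every Episode Makes Progress

Let $\mathcal E$ be the event that the episode expires, or is aborted, or is contested and satisfies $\sum_{t\in I}d^F_t\ge1$ for some $F\in\{G,G'\}$. We show that $\Pr(\mathcal E)\ge1/4$.

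The event is certain for a quiet episode. It also occurs whenever a contested episode ends before $I$ begins. So condition on the draws and on a history that reaches the start of $I$. Let $J$ be the played part of $I$, stopped after the first step at which the running sum of $d^{G}$ or of $d^{G'}$ reaches 1. Both sums over $J$ are at most 2.

On $J$, the gaps of $G^+$ are zero and those of $G^-$ are nonnegative. By (1) and optional stopping,
$$\mathbb E\,\phi^{G^+}(J)-5D\ \le\ \mathbb E\,R(J)\ \le\ \mathbb E\,\phi^{G^-}(J)+5D.$$
The difference $\phi^{G^+}(J)-\phi^{G^-}(J)$ is at least $20D$ if $J=I$, and at least $-20D$ otherwise. Hence $20\,(2\Pr(J=I)-1)\le10$, that is, $\Pr(J=I)\le3/4$. Since $J\ne I$ implies $\mathcal E$, we have $\Pr(\mathcal E)\ge1/4$.

### D.3 Finalizing the Proof

Since $\delta^g_t\le d^g_t+\hat d_t$, we have
$$\mathbf 1[\mathcal E]\le\mathbf 1[\text{the episode expires}]+\sum_t\hat d_t+\sum_{(F,J)}\Big(1\wedge\sum_{t\in J}d^F_t\Big).$$
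Here $(F,J)$ ranges over $(G_0,I_0)$ and, in a contested episode, also $(G,I)$ and $(G',I)$.

Each of these satisfies the hypothesis of Lemma 2. For the leader, this is because $\mu^\circ\le2\mu$. For the other two, the disputes of a pair are disjoint, so (3) gives
$$\Pr(G=g,\ G'=g',\ t\in I)\le\mu^\circ(g)\mu(g')/\bar n\le2\mu(g)\mu(g').$$
Therefore
$$\tfrac14\le q+\hat e+\tfrac1{16}+3\sqrt{2\Lambda Q}\le q+\hat e+\tfrac18+72\Lambda Q.$$
Equivalently, $1\le8q+8\hat e+576\Lambda Q$. Use this to bound the term $538D$ in (7). Since $H\le\Lambda$ and $538\cdot576+2\le c_0$, the proposition follows. ∎

## E. Proof of Theorem 1

Consider an episode that changes $\mu$ to $\mu'$. Let $\bar y$ and $\bar z$ be the $\mu$-averages of $y_g$ and $z_g$. We have $0\le\eta y_g\le2DH\eta\le1$, and $e^{a-b}\le1+2a-b/2$ for $a,b\in[0,1]$. Hence
$$\log\frac{\mu'(f)}{\mu(f)}\ge\eta y_f-z_f-2\eta\bar y+\frac{\bar z}2.$$
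From $(d^g_t)^2\le2(\delta^g_t)^2+2\hat d_t^{\,2}$ we get $Q\le2\,\mathbb E\bar z+2\,\mathbb E\sum_t\hat d_t^{\,2}$. Since $2\eta c_0D\Lambda=1/4$, Proposition 2 gives
$$2\eta\,\mathbb E\bar y\le2\eta c_0D(q+\hat e)+\tfrac12\mathbb E\bar z+\tfrac12\mathbb E\sum_t\hat d_t^{\,2}.$$
The terms in $\bar z$ cancel when we combine the two displays.

Now sum over episodes. The logarithms telescope to at most $\log(1/\mu_0(f))\le K_f$. At most $|W|/H+Z$ episodes expire. By Lemma 1 and Cauchy–Schwarz,
$$\mathbb E\sum_{t\in W}\Delta^f_t\le\frac{K_f+8K_f+9K_f}\eta+2c_0D\Big(\frac{|W|}H+Z+\sqrt{18|W|K_f}\Big).$$
Since $\sqrt{|W|K_f}\le|W|/H+HK_f$, this proves (4).

For $W=[T]$, apply (1) with $g=f$ to an optimal policy and to DS. This gives
$$\text{Dyn-Reg}_T\le\mathbb E\sum_t\Delta^f_t+2D+4D\sum_t\epsilon_t(f).$$
As $\sum_t\epsilon_t(f)\le\sqrt{TK_f}$, the additional terms are absorbed in (4). The tuned bound follows by substitution when $T\ge\Gamma K\log T$. Otherwise it follows from $\text{Dyn-Reg}_T\le T$. ∎

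## F. Proof of Theorem 2

Fix a partition of $[T]$ into $N$ *pieces*, each with a model that explains it. Let $\phi$ be the additive interval function that agrees on each piece with the claims of its model. Applying (1) to an optimal policy on each piece gives
$$V_1(s_1)\le\phi([T])+3D\sqrt{KNT}.$$
It therefore suffices to prove
$$\phi([T])-\mathbb E\,R([T])=O\big(\theta\lambda\sqrt{KNT}\big).\tag{8}$$
The left side is at most $2DT$, so we may assume $KN\le T$.

A phase has at most $\lambda$ stages, and a stage has at most $\lambda$ dyadic lengths. In probability estimates we let a stage continue after its list becomes empty. The actual stage is an initial part of this continuation.

By (1), Azuma's inequality and a union bound, the following holds with probability at least $1-2T^{-6}$, conditionally on any past. For every future interval $I$ inside a piece explained by $f$,
$$\Big|R(I)+\sum_{t\in I}\Delta^f_t-\phi^f(I)\Big|\le7D\sqrt{K|I|}\le\frac\theta2\sqrt{|I|}.\tag{9}$$
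Here we bounded the martingale sum by $4D\sqrt{K|I|}$, which fails for a given $I$ with probability at most $2e^{-2K}$.

### F.1 The Gap on a Launched Interval

Let $I$ be dyadic, and let $I'$ be its intersection with the piece in which it starts, explained by $f$. Condition on the past and on the launch of $I$. We claim that
$$\mathbb E\sum_{t\in I'}\Delta^f_t\le\frac\theta{16}\sqrt{|I|}.\tag{10}$$

Condition further on the launches of all subintervals of $I$. Every step of $I'$ belongs to a copy launched on some $J\subseteq I$. Each such copy acts on a deterministic subset of $I'$, for which $K_f\le2K$. Altogether, these subsets consist of at most twice as many intervals as there are copies.

We apply (4) to each copy, or the trivial bound $2D|J|$ if $|J|<\Gamma K\lambda$. The expected total gap is then
$$O\big(D\sqrt{\Gamma K\lambda}\big)\sum_{\text{launched }J\subseteq I}\sqrt{|J|}.$$
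Each length below $|I|$ contributes $|I|/\sqrt n\le\sqrt{|I|}$ to the expectation of the last sum. That expectation is thus at most $\lambda\sqrt{|I|}$, which proves (10) for large $c_1$.

### F.2 The Number of Phases

Consider a phase that starts in a piece explained by $f$, and restrict attention to that piece. When (9) holds, rule (i) does not delete $f$. Rule (ii) can then delete $f$ in stage $n$ only if its total gap in that stage exceeds $\theta\lambda K\sqrt n/2$.

Every block is launched, so (10) bounds the expectation of this total gap by $\theta K\sqrt n/16$. By Markov's inequality and a union bound over stages, the list becomes empty within the piece with probability at most $1/8+2T^{-6}\le1/2$.

In expectation, at most two phases therefore start in each piece. The number $M$ of phases satisfies $\mathbb EM\le2N$.

### F.3 Models That Claim Too Little Are Deleted

Call a dyadic interval $I$ *low for $g$* if it lies in one piece and
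$$\phi(I)-\phi^g(I)>2\theta\sqrt{|I|}.$$
Suppose such an interval is launched. By (9), (10) and Markov's inequality, $R(I)\ge\phi(I)-\theta\sqrt{|I|}$ with conditional probability at least $1/2$. In that case rule (i) deletes $g$.

Within stage $n$, the low intervals of a given length $h$ are disjoint and are determined when the stage starts. Model $g$ thus survives $k$ of them with probability at most $\exp(-\frac k2\sqrt{h/n})$.

We take a union bound over models, lengths and stages, using $e^{-K}\le(T|\mathcal F|)^{-4}$. With probability at least $1-T^{-2}$, no model survives more than $2K\sqrt{n/h}$ low intervals of length $h$ in any stage $n$. The complementary event contributes $O(D)$ to (8), so we work on this event from now on.

### F.4 Finalizing the Proof

Let $P$ be the played part of a stage $n$, without its last step. Some model $g$ is still listed at the end of $P$. By rule (ii),
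$$\phi^g(P)-R(P)\le\theta\lambda K\sqrt n.$$

Partition $P$ into maximal dyadic intervals. The square roots of their lengths sum to at most $(K+3)\sqrt n$. Repeatedly halve any interval that is low for $g$ or meets more than one piece. A singleton does neither, so the process stops. Every final interval satisfies $\phi(I)-\phi^g(I)\le2\theta\sqrt{|I|}$.

Halving an interval of length $h$ increases the sum of square roots by at most $\sqrt h$. For each length $h$, we count the two kinds of halving.

- Low intervals contribute at most $2K\sqrt n$ in this stage, by Section F.3.
- Intervals meeting several pieces contribute at most $\sqrt h\,\min\{N,T/h\}\le\sqrt{NT}$ over all stages together, because they are disjoint.

The omitted last step of each stage costs at most $2D$. Hence
$$\phi([T])-R([T])\le O(\theta\lambda)\Big(\sum_{\text{stages}}K\sqrt n+\sqrt{NT}\Big).$$
If a phase lasts $T'$ steps, its last stage satisfies $K(n-1)\le T'$. Its stages therefore contribute at most $4(K+\sqrt{KT'})$ to the sum. By Cauchy–Schwarz, the whole sum is at most $4(KM+\sqrt{KMT})$. Since $\mathbb EM\le2N$ and $KN\le T$, its expectation is $O(\sqrt{KNT})$. This proves (8). ∎

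## G. Proof of Corollary 2

An interval on which $g_t$ is constant is explained by a nearest member of the net. Hence $N\le L$.

For $w\in[T]$, cut the horizon at multiples of $w$, and also whenever the path length since the previous cut would exceed $w^{-1/2}$. This gives at most $1+T/w+B\sqrt w$ intervals. On each of them, a member $f$ of the net nearest to the first $g_t$ satisfies
$$\sum_t\epsilon_t(f)^2\le w\,(w^{-1/2}+T^{-1/2})^2\le4\le K.$$
Taking $w=\min\{T,\lceil(T/B)^{2/3}\rceil\}$ gives $N=O(1+B^{2/3}T^{1/3})$. Theorem 2 now yields the first statement.

For the second, let a stationary model $f$ with gain $\rho$ and bias $\gamma$ explain a piece. For every $t$ in that piece and every $(s,a)$,
$$\rho+2D\epsilon_t(f)+\gamma(s)\ge r_t(s,a)+p_t(s,a)\cdot\gamma.$$
Hence $\rho^*_t\le\rho+2D\epsilon_t(f)$. Together with (5), this gives $\sum_t\rho^*_t\le\phi([T])+3D\sqrt{KNT}$, and (8) completes the proof. ∎
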